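# When does a two piece worm with asymmetric dry friction need an antiperiodic force?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two equal blocks with direction-dependent Coulomb friction are pushed apart and pulled together by a prescribed periodic force of zero mean. An antiperiodic force produces a periodic gait on every ground. This paper studies the converse. Suppose the force is a trigonometric polynomial of degree at most $n$ that is not antiperiodic, and fix the ratio of the two friction forces. Then at most $C(n)$ friction levels below the sticking threshold admit a periodic gait, where $C(n)$ depends only on $n$. The proof covers every stick–slip pattern and rests on Ax's transcendence theorem. A force that is bounded away from zero, switches sign twice per period, and has a periodic gait on all sufficiently slippery grounds must also be antiperiodic. With four switches there is a smooth force that is not antiperiodic and has a periodic gait on every ground.

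## I. Introduction

A crawling animal advances while its shape repeats. The simplest model consists of two blocks and one actuator, with friction that is weaker in the forward direction. Two-mass crawlers have been studied by Chernousko [1] and by Zimmermann, Zeidis and Behn [2]. Gidoni, Margheri and Rebelo [3] proved convergence to a periodic regime when the shape is prescribed.

Hyun and Verriest [4] prescribe the force instead, with no spring between the blocks. The blocks then move independently, and the length stays bounded only if their mean velocities agree. They secure this by assuming $f(t+T/2)=-f(t)$, a design that works without any knowledge of the friction. We ask whether any other force can do the same.

For symmetric friction, this amounts to asking whether a vibration that is not antiperiodic must transport a block resting on a plate. Buguin, Brochard and de Gennes [5] analyzed the drift near the threshold and at large amplitude. Hashemi et al. [6] observed it experimentally and numerically for two-mode vibrations. In ratchet theory, broken symmetry is necessary for transport and is expected to produce it in general, but it is not a sufficient condition [7]. We know of no earlier proof of a converse for dry friction that covers arbitrary harmonics and all sliding regimes. We obtain one for every friction ratio, and show that it does not extend to smooth forces.

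We first set up the model and a formula for the elongation per period. Second, we state two problems and their answers. Third, we prove these answers. Lastly, we work out an example in which exceptional friction levels occur.

## II. Modeling

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $x_1,x_2$ | Positions of the tail and the head, each of unit mass |
| $d$ | Length $x_2-x_1$ |
| $a,b$ | Forward and backward friction, $0<a\le b$; the pair is a *ground* |
| $\rho$ | Friction ratio $a/b$ |
| $f$ | Actuator force: piecewise continuous, $T$-periodic, of zero mean |
| $F,\Phi$ | Zero-mean primitives, $F'=f$ and $\Phi'=F$ |
| $\tau$ | $T/(1+\rho)$ |

### A. Friction model

The equations of motion are

$$\ddot x_1\in -f(t)+R(\dot x_1),\qquad \ddot x_2\in f(t)+R(\dot x_2). \tag{1}$$

Here $R(w)=-a$ for $w>0$, $R(w)=b$ for $w<0$, and $R(0)=[-a,b]$. This is the model of [4], with the usual Coulomb convention at rest.

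### B. Periodic motion

**Lemma 1.** *For $g=\pm f$, the inclusion $\dot w\in g+R(w)$ has exactly one $T$-periodic solution, and every solution converges to it.*

*Proof.* The right side is maximal monotone decreasing in $w$, and on average it points inward for large $|w|$. For such inclusions every solution converges to a $T$-periodic one, and any two periodic solutions differ by a constant [3, Theorems 2.5 and 2.7].

Suppose $w$ and $w+c$ are periodic solutions with $c>0$. They feel the same friction almost everywhere, so $w$ never lies in $(-c,0)$. Hence either $w+c>0$ always or $w<0$ always. This is impossible, because the mean friction on a periodic solution is zero. ∎

Let $w_1,w_2$ be the periodic velocities of the tail and the head, and put

$$D=\int_0^T(w_2-w_1)\,dt.$$

Every solution of (1) satisfies $d(t)/t\to D/T$. A *periodic gait* is a solution with $d,\dot x_1,\dot x_2$ periodic. One exists exactly when $D=0$. If $D\ne0$, any bound on the excursion is eventually violated.

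We call $f$ *antiperiodic* if $f(t+c)=-f(t)$ almost everywhere for some $c$. In that case $w_1(t)=w_2(t+c)$, so $D=0$ on every ground.

### C. Slips

A *slip* of block $i$ is a maximal interval $(s,h)$ on which $w_i\ne0$, counted modulo $T$. Its duration is $\ell=h-s$, and its *slope* $\sigma$ is given by the following table.

| | Head forward | Head backward | Tail forward | Tail backward |
|---|---|---|---|---|
| $\sigma$ | $a$ | $-b$ | $-a$ | $b$ |

During a slip, $F(t)-F(s)-\sigma(t-s)$ equals $w_2$ for the head and $-w_1$ for the tail. Therefore

$$F(h)-F(s)=\sigma\ell, \tag{2}$$

$$D=\sum_{\text{slips}}\Big[\Phi(h)-\Phi(s)-\frac{F(h)^2-F(s)^2}{2\sigma}\Big]. \tag{3}$$

Suppose the slips of a block alternate in direction and fill the period. Let $t_1<\dots<t_p$ be its reversal times, with $t_1$ starting a forward slip. The number $p$ is even. Since the mean friction is zero,

$$\sum_k(-1)^kt_k=\tau,\qquad \sum_k(-1)^kF(t_k)=\pm a\tau, \tag{4}$$

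with $+$ for the head and $-$ for the tail. The displacement of either block per period is

$$-\frac12\Big(\frac1a+\frac1b\Big)\sum_k(-1)^kF(t_k)^2. \tag{5}$$

Now let $f$ be continuous. Call a slip *initial* if $f(s)=\sigma$. At the start of any other slip the force strictly exceeds the friction, so the velocity crosses zero. Such a slip has a *predecessor*, which ends at $s$ and has a slope of the opposite sign.

A block is *cyclic* if it has slips and none is initial. Then (4) and (5) apply. The slips of a noncyclic block form *chains*, each beginning with an initial slip.

## III. Necessity of the symmetry

### A. The two problems

1. On how many grounds can a force with finitely many harmonics have a periodic gait, if it is not antiperiodic?
2. Must a general force that has a periodic gait on every ground be antiperiodic?

If $a\ge\max|f|$, both periodic velocities vanish, so we leave out this range in the first problem.

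**Theorem 1.** *For each $n$ there is a number $C(n)$ with the following property. Suppose that*

$$f(t)=\sum_{m=1}^n(\alpha_m\cos mt+\beta_m\sin mt)$$

*is not antiperiodic, and let $0<\rho\le1$. Then the ground $(a,a/\rho)$ admits a periodic gait for at most $C(n)$ values $a\in(0,\max|f|)$.*

For $\rho=1$ we have $w_1=-w_2$. Thus a single block with symmetric Coulomb friction $a$, driven by such a force, has nonzero drift for all but at most $C(n)$ of these values.

**Theorem 2.** *Let $f\ge\delta$ on $(0,T_+)$ and $f\le-\delta$ on $(T_+,T)$, where $\delta>0$. Suppose that, for some $b_0>0$, every ground with $b<b_0$ admits a periodic gait. Then $f(t+T/2)=-f(t)$ almost everywhere.*

The forces in [4] have this sign pattern, so within that class the symmetry assumption is the only design that works on every ground.

**Theorem 3.** *There is a smooth periodic force of zero mean, with four sign changes per period, that is not antiperiodic and has a periodic gait on every ground.*

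### B. Solution to the first problem

The proof of Theorem 1 has five steps.

1. STEP 1: Reduce to an identity between analytic functions of $a$.
2. STEP 2: Find all algebraic relations among the exponentials of the reversal times of a cyclic block.
3. STEP 3: Show that the end times in chains satisfy no such relations.
4. STEP 4: Conclude when at most one block is cyclic.
5. STEP 5: Conclude when both blocks are cyclic.

#### STEP 1

By (2) and Rolle's theorem, each slip contains a solution of $f(t)=\sigma$. So each block has at most $4n$ slips.

By Lemma 1, the list of slips of a block is characterized by the following conditions. The velocity given in Section II-C has the prescribed sign on each listed interval and vanishes at its ends. On the interior of the remaining set, the force driving the block lies in $[-b,a]$.

These are first-order conditions involving sine and cosine on a bounded interval. Hence the slips and $D$ are definable in the o-minimal structure $\mathbb R_{\rm an}$, as functions of $a$, $\rho$ and the coefficients of $f$.

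We use two properties of this structure [8]. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. A definable function of one variable is analytic off a finite set.

By the first property, it suffices to show that $D$ cannot vanish on an open interval $J\subset(0,\max|f|)$. Suppose that it does. After shrinking $J$, the arrangement of the slips is constant and their endpoints are analytic functions of $a\in J$. There is at least one slip.

If $\rho=1$, the two blocks contribute equally to (3), and we discard the tail from now on. In every case, slips with the same slope then belong to the same block. We also rescale time so that $2\pi$ is the least period of $f$, and let $n$ be its exact degree.

**Lemma 2.** *If $F(t'+qu)=\gamma F(t+u)$ for all $u$, with $t,t',q$ real and $q\neq0$, then $q,\gamma\in\{\pm1\}$. If $q=1$, then $\gamma=1$ and $t'\equiv t \pmod{2\pi}$.*

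*Proof.* Compare least periods and maxima of absolute values. The case $q=1$, $\gamma=-1$ would make $f$ antiperiodic. ∎

We work in the fraction field $\mathcal M$ of the complex-valued analytic functions on $J$. The *rank* of a family of functions is the dimension of its $\mathbb Q$-span modulo constants.

Ax's theorem [9] states that if $\lambda_1,\dots,\lambda_r$ have rank $r\ge1$, then $\mathbb C(\lambda_1,\dots,\lambda_r,e^{i\lambda_1},\dots,e^{i\lambda_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. Since $a$ is nonconstant, the following form also holds for $r=0$.

**(Ax)** *A subfield of $\mathcal M$ that contains $\mathbb C(a)$, a family of analytic functions $\lambda$ of rank $r$, and their exponentials $e^{i\lambda}$, has transcendence degree at least $r+1$ over $\mathbb C$.*

If $e^{i\lambda_1},\dots,e^{i\lambda_r}$ are algebraically independent over a subfield $K$, then the *monomials* $e^{iq\cdot\lambda}$, $q\in\mathbb Q^r$, are linearly independent over $K$. We use this repeatedly to compare coefficients.

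#### STEP 2

**Lemma 3.** *For a cyclic block, $e^{it_1},\dots,e^{it_{p-1}}$ are algebraically independent over $\mathbb C$. The durations have rank $p-2$. If $p\ge4$, no difference $t_k-t_l$ with $k\ne l$ is constant.*

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be durations forming a basis of the span of all durations modulo constants. Then

$$t_k=t_1+q_k\cdot\lambda+\text{const},\qquad q_k\in\mathbb Q^r.$$

By (4) and (2), the field $L=\mathbb C(e^{it_1},\dots,e^{it_p})$ contains $a$ and the durations. It is algebraic over $\mathbb C(e^{it_1},e^{i\lambda_1},\dots,e^{i\lambda_r})$. By (Ax), these $r+1$ generators are algebraically independent.

Group the indices into classes according to $q_k$. The times have rank $r+1$, so there are at least $r+1$ classes.

Let $U$ be the $\mathbb C$-span of the functions $F(t_k)$. Different classes involve disjoint sets of monomials, so $U$ is the direct sum of the spans of the classes. By Lemma 2, a class with two or more members spans at least two dimensions. On the other hand, (2) puts $U$ inside the span of $F(t_1),a,a\lambda_1,\dots,a\lambda_r$. Thus $\dim U\le r+2$.

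If there are $r+2$ classes, they are all singletons and $p=r+2$.

If there are $r+1$ classes, their representative times are independent modulo constants. The first relation in (4) then forces $\sum(-1)^k=0$ within each class. Hence $2(r+1)\le r+2$, so $r=0$. Now every $F(t_k)-F(t_1)$ is a constant multiple of $a$. The $p$ distinct translates $F(\cdot+t_k-t_1)$ are therefore collinear in $L^2(0,2\pi)$. They have equal norms, and a line meets a sphere at most twice. So $p=2$.

In both cases $p=r+2$, and $L$ has transcendence degree $p-1$. By (4), it is generated by $e^{it_1},\dots,e^{it_{p-1}}$. ∎

#### STEP 3

In this step and the next, at most one block is cyclic. Let $K$ consist of the elements of $\mathcal M$ that are algebraic over $L$, or over $\mathbb C(a)$ if no block is cyclic. Let $r_0$ be the rank of the cyclic durations, with $r_0=0$ if there are none. Then $K$ has transcendence degree $r_0+1$. For an initial slip, the equation $f(s)=\sigma$ gives $e^{is}\in K$.

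**Lemma 4.** *The functions $e^{ih}$, where $h$ runs over the end times of all slips in chains, are algebraically independent over $K$.*

*Proof.* Order these slips so that each comes after its predecessor. Suppose the assertion holds for the first $m$, with data $s_k,h_k,\ell_k,\sigma_k$. Suppose it fails when the next slip is added, with data $s,h,\ell,\sigma$.

*A linear relation.* The $e^{i\ell_k}$ generate the same field over $K$ as the $e^{ih_k}$, so they are algebraically independent over $K$. Hence the $\ell_k$ and the cyclic durations together have rank $r_0+m$. The field $K(e^{ih_1},\dots,e^{ih_m},e^{ih})$ has transcendence degree $r_0+m+1$. By (Ax), adding $\ell$ cannot increase the rank, so

$$\ell=\sum_kc_k\ell_k+\lambda,\qquad c_k\in\mathbb Q. \tag{6}$$

Here $\lambda$ is a real constant plus a rational combination of cyclic durations. Thus $\lambda,e^{i\lambda}\in K$.

*A symmetry of $F$.* From (6) and (2),

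$$h=\sum_kq_kh_k+\kappa,\qquad F(h)=\sum_k\gamma_kF(h_k)+\kappa',$$

with $q_k\in\mathbb Q$, $\gamma_k\in\mathbb R$ and $e^{i\kappa},\kappa'\in K$. Substitute the first equation into the second and compare monomials. At most one $q_k$ is nonzero, and $\gamma_k=0$ whenever $q_k=0$.

If $q_j\neq0$, write $q=q_j$ and $\gamma=\gamma_j$. Equality of the coefficients gives

$$F(h+qu)=\gamma F(h_j+u)\quad\text{for all }u, \tag{7}$$

so $q,\gamma\in\{\pm1\}$. If all $q_k$ vanish, put $q=\gamma=0$.

*The new slip is initial.* Let $\chi_k=1$ if slip $k$ precedes the new slip in its chain, and $\chi_k=0$ otherwise. Let $\chi'_k$ similarly mark slip $j$ and the slips preceding it in its chain, with $\chi'=0$ if $q=0$.

Expanding $\ell=h-s$ along the chains gives $c_k=q\chi'_k-\chi_k$. We can also expand $\sigma\ell=F(h)-F(s)$ along the chains, using (2). The functions $1,\ell_1,\dots,\ell_m$ are linearly independent over $K$, because the $\ell_k$ are an invertible affine transform of the $F(h_k)$. Comparing coefficients gives

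$$\sigma\,(q\chi'_k-\chi_k)=\sigma_k\,(\gamma\chi'_k-\chi_k)\quad\text{for all }k. \tag{8}$$

Suppose the new slip has a predecessor $k$. Then $\chi_k=1$, both brackets in (8) are nonpositive, and $\sigma\sigma_k<0$. So both brackets vanish, and $q=\chi'_k=1$. Slip $j$ then belongs to the same block, and (7) and Lemma 2 give $h\equiv h_j$. This is impossible. Hence the new slip is initial and $\chi=0$.

*An equation for $\lambda$.* We claim that

$$F(s+\lambda)-F(s)=\lambda f(s). \tag{9}$$

If $q=0$, then $\ell=\lambda$ and this is (2).

If $q\ne0$, then (8) gives $q\sigma=\gamma\sigma_k$ whenever $\chi'_k=1$. Slopes alternate in sign along a chain, so slip $j$ is initial and $\ell=q\ell_j+\lambda$. Taking $u=-\ell_j$ in (7),

$$F(s+\lambda)=\gamma F(s_j)=F(h)-q\sigma\ell_j=F(s)+\sigma\lambda.$$

This proves (9).

*The function $\lambda$ vanishes.* Suppose first that $\lambda$ is nonconstant. Then there is a cyclic block with $p\ge4$. By (2) and (4),

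$$\lambda=\frac{\sum_k\mu_kF(t_k)}{\sum_k(-1)^kF(t_k)}$$

for some constants $\mu_k$.

Let $K_0$ consist of the elements of $\mathcal M$ algebraic over the field generated over $\mathbb C$ by the $e^{i(t_k-t_1)}$. It contains $e^{i\lambda}$. By Lemma 3, $z=e^{it_1}$ is transcendental over $K_0$, and the $X_k=e^{in(t_k-t_1)}$ are constant multiples of distinct monomials.

Take a place of the function field $K_0(z,e^{is})$ above $z=\infty$. There $a$ has a pole, and so does $f(s)=\sigma$. Hence $e^{is}$ has a pole or a zero. Evaluating $\lambda$ at this place, by the last display and by (9), gives

$$\frac{\sum_k\mu_kX_k}{\sum_k(-1)^kX_k}=\frac{e^{\pm in\lambda}-1}{\pm in}.$$

So $e^{\pm in\lambda}\sum_k(-1)^kX_k$ lies in the $\mathbb C$-span of the $X_k$. The finite set of their exponents is then mapped into itself by a nonzero translation, which is impossible.

Thus $\lambda$ is constant. Since $f(s)=\sigma$, the function $s$ is nonconstant, so (9) is an identity in $s$. Its top harmonic gives $e^{in\lambda}-1=in\lambda$, and hence $\lambda=0$.

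Now $q=0$ would give $\ell=0$. So $\ell=q\ell_j$, which forces $q=1$. Lemma 2 gives $\gamma=1$ and $h\equiv h_j$, and then $\sigma=\sigma_j$. The new slip is therefore slip $j$, a contradiction. ∎

#### STEP 4

Suppose there is a chain, and take the last slip in the order used above. In (3), its end time contributes

$$\Phi(h)-\frac{F(h)^2}{2\sigma},$$

a Laurent polynomial of degree $2n$ in $e^{ih}$. All other terms lie in the field generated over $K$ by the exponentials of the other end times. By Lemma 4, $D\not\equiv0$.

If there is no chain, all slips belong to one cyclic block. Then $D\equiv0$ means $\sum_k(-1)^kF(t_k)^2\equiv0$. For $p\ge4$ this is impossible, because the $e^{2int_k}$ are multiples of distinct monomials. For $p=2$ it gives $F(\cdot+\tau)=\pm F$, contrary to Lemma 2.

#### STEP 5

Now both blocks are cyclic. So $\rho<1$ and $\pi<\tau<2\pi$, and $2\tau$ is not a period of $F$. We need two algebraic lemmas. The first is a standard consequence of Lüroth's theorem.

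**Lemma 5.** *Let $k\subset E\subset k(z)$ be fields, where $E$ contains a Laurent polynomial $A$ with poles at both $0$ and $\infty$. Then one of the following holds.*

*(i) $E=k(z^\nu)$ for some $\nu\ge1$.*

*(ii) $E=k(W)$ for a Laurent polynomial $W$ with poles at both $0$ and $\infty$, and every Laurent polynomial in $E$ is a polynomial in $W$.*

*Proof.* By Lüroth's theorem, $E=k(W)$ for some rational function $W$. If $W(0)\ne W(\infty)$, normalize these values to $0$ and $\infty$. Every zero or pole of $W$ is then a pole of $A$, which gives (i).

Otherwise normalize both values to $\infty$. Every pole of $W$ is a pole of $A$, so $W$ is a Laurent polynomial. A rational function of $W$ with a finite pole has a pole at some $z\ne0,\infty$. This gives (ii). ∎

**Lemma 6.** *Regarded as Laurent polynomials in $z=e^{it}$, the functions $F(t)$ and $F(t+\tau)$ generate $\mathbb C(z)$.*

*Proof.* In case (i) of Lemma 5 we have $\nu=1$, because $2\pi$ is the least period.

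Suppose (ii) holds, with $F=P(W)$ and $F(\cdot+\tau)=Q(W)$. Put $\zeta=e^{i\tau}$ and $\widetilde W(z)=W(\zeta z)$. Then $P(\widetilde W)=Q(W)$ and $\deg P=\deg Q$. Both poles of $W$ have the order $m=n/\deg P$. Taking roots of order $\deg P$ gives, near each pole, a convergent expansion

$$\widetilde W=\zeta^{\pm m}W+c_0+c_1W^{-1}+\cdots,$$

with $+$ at $\infty$ and $-$ at $0$. Hence $\zeta^j=\zeta^{\pm m}$ for every nonzero exponent $j$ of $W$. If $\zeta^{2m}=1$, it follows that $2\tau$ is a period of $F$, which is false.

So $\widetilde W/W$ takes different values at $0$ and $\infty$. The field $\mathbb C(W,\widetilde W)$ is therefore of type (i). It contains $F$, so it equals $\mathbb C(z)$. By the expansion, $W$ determines $z$ near $\infty$, and thus $m=1$.

Then $W$ is invariant under an inversion $z\mapsto c/z$, and so are $F$ and $F(\cdot+\tau)$. Composing the two resulting reflections of $F$ again makes $2\tau$ a period. So (ii) cannot occur. ∎

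Let $t_1,\dots,t_p$ and $t'_1,\dots,t'_{p'}$ be the reversal times of the head and the tail. By (4), (5) and $D\equiv0$,

$$\begin{aligned}
A&:=\sum_k(-1)^kF(t_k)=-\sum_k(-1)^kF(t'_k)=a\tau,\\
B&:=\sum_k(-1)^kF(t_k)^2=\sum_k(-1)^kF(t'_k)^2 .
\end{aligned} \tag{10}$$

Choose integer combinations $\lambda_1,\dots,\lambda_r$ of the durations of both blocks that form a basis of the group they generate modulo constants. Put

$$y_j=e^{i\lambda_j},\qquad K_1=\mathbb C(y_1,\dots,y_r),\qquad z=e^{it_1},\qquad z'=e^{it'_1}.$$

In each of $z$ and $z'$, the function $A$ is a nonzero Laurent polynomial over $K_1$ without constant term. Its coefficients of opposite degree are complex conjugates, so it has poles at both $0$ and $\infty$. In particular $z$ and $z'$ are algebraic over $K_1(a)$. By (Ax) applied to $K_1(z,z')$, the functions $y_1,\dots,y_r,a$ are algebraically independent. So $z$ and $z'$ are each transcendental over $K_1$.

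*We show that $K_1(A,B)=K_1(z)$.* For $p=2$, this field contains $F(t_1)$ and $F(t_1+\tau)$, and Lemma 6 applies.

For $p\ge4$ we use a moment test, familiar from the composition condition for Abel equations. In case (ii) of Lemma 5, the form $H(A,B)\,dA$ has zero residue at $z=0$ for every complex polynomial $H$. This residue is a Laurent polynomial in the $e^{i(t_k-t_1)}$, $2\le k\le p-1$. By Lemma 3 it vanishes for all times satisfying the first relation in (4). Choosing $t_2=t_1+\tau$ and $t_3=\dots=t_p$ gives

$$\int_0^{2\pi} H(A_0,B_0)\,dA_0=0,$$

where $A_0=F(t+\tau)-F(t)$ and $B_0=F(t+\tau)^2-F(t)^2$.

By approximation, this holds for every continuous $H$. But by Lemma 6, the closed plane curve $(A_0,B_0)$ passes through all but finitely many of its points only once. A bump function $H$ at such a point, chosen where $dA_0\ne0$, gives a nonzero integral.

So case (i) holds. By Lemma 3 every frequency of $F$ occurs in $A$, and therefore $\nu=1$.

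*We compare the two blocks.* The same argument applies to the tail, so $K_1(z)=K_1(z')$. Thus $z'$ is a Möbius function of $z$. It preserves the pole set $\{0,\infty\}$ of $A$, so $z'=\kappa z^{\pm1}$ with $\kappa\in K_1$. Applying $iz\,d/dz$ to $A$ gives

$$\sum_k(-1)^kf(t_k)=\pm\sum_k(-1)^k\big(-f(t'_k)\big).$$

Both sums are negative, since the driving force is positive when a forward slip starts and negative when a backward slip starts. Hence $z'=\kappa z$.

If $p=p'=2$, then (10) gives

$$F(t_1)=\tfrac12(B/A-A)=-F(t_1').$$

Comparing powers of $z$ yields $F(t'_1+u)=-F(t_1+u)$ for all $u$, contrary to Lemma 2.

Otherwise we may assume $p\ge4$, replacing $f$ by $-f$ if necessary. The coefficient of $z^{2n}$ in $B$ gives

$$S=\kappa^{2n}S',\qquad S=\sum_k(-1)^kY_k,\qquad Y_k=e^{2in(t_k-t_1)}, \tag{11}$$

where $S'$ is the corresponding sum for the tail. Both are Laurent polynomials in $y$, and $S$ has $p$ distinct monomials.

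The polynomial $S$ has no repeated factor. Indeed, by Lemma 3, $(Y_2,\dots,Y_{p-1})$ defines a submersion from $(\mathbb C^*)^r$ onto $(\mathbb C^*)^{p-2}$. Expressing $Y_p$ through (4) gives

$$Y_k\,\partial S/\partial Y_k=(-1)^k(Y_k-Y_p).$$

So $S$ and $dS$ vanish together only where every $Y_k=1$. This set has codimension $p-2\ge2$.

Likewise, $S'$ has no repeated factor if $p'\ge4$, and it is a nonzero constant if $p'=2$. Every irreducible factor therefore has multiplicity $-1$, $0$ or $1$ in $S/S'=\kappa^{2n}$. It follows that $\kappa$ is a constant times a monomial in $y$.

Now (11) shows that $p'=p$, and that the term $-1$ of $S$ matches exactly one term on the right. That is, $t'_j-t_1$ equals a constant $c$ for exactly one $j$, and

$$(-1)^je^{2inc}=-1.$$

The terms free of $y$ in the two expressions for $A$ give $F(t_1)=(-1)^jF(t_1+c)$. By Lemma 2, $j$ is even and $c\in2\pi\mathbb Z$. This contradicts the last display, and Theorem 1 is proved. ∎

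### C. Solution to the second problem

#### 1) Two switches

*Proof of Theorem 2.* We may take $b_0\le\delta$. Let $m=\min F$ and $M=\max F$. For $y\in[m,M]$, let $\alpha(y)\in[0,T_+]$ and $\beta(y)\in[T_+,T]$ be the times at which $F=y$. The width $\omega=\beta-\alpha$ decreases continuously and strictly from $T$ to $0$. Define $y_*$ by $\omega(y_*)=T/2$.

For $b<b_0$, each velocity is strictly monotone between switches. So each block has exactly two reversals per period. The head reverses at $\alpha(y_1)$ and $\beta(y_2)$, where by (4)

$$\beta(y_2)-\alpha(y_1)=\tau,\qquad y_2-y_1=a\tau. \tag{12}$$

By monotonicity these equations determine $y_1$ and $y_2$. By (5), the mean velocity of the head is $-(y_1+y_2)/2$.

The tail reverses at $\beta(y'_1)$ and $T+\alpha(y'_2)$. These times are also $\tau$ apart, and $y'_2-y'_1=-a\tau$. Its mean velocity is $(y'_1+y'_2)/2$. A periodic gait therefore requires $y'_k=-y_k$ for $k=1,2$. Equating the two expressions for $\tau$ gives

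$$H(y_2)+H(-y_1)=T,\qquad H(y):=\beta(y)-\alpha(-y). \tag{13}$$

Every pair $y_1<y_2$ close enough to a given point of $(m,y_*)$ arises in this way. To see this, define $\tau\in(T/2,T)$ and $a$ by (12), and put $b=a\tau/(T-\tau)$. Then $a<b<b_0$.

So (13) shows that $H$ is constant on $(m,y_*)$, and that on this interval

$$\omega(y)+\omega(-y)=H(y)+H(-y)=T.$$

Letting $y\to y_*$ gives $y_*=0$. Letting $y\to m$ gives $M=-m$. Hence $H\equiv H(0)=T/2$ on $[m,M]$, which says that $F(t+T/2)=-F(t)$. ∎

#### 2) Four switches

*Proof of Theorem 3.* Consider the windows $I_k=k\pi+[\tfrac1{40},\tfrac1{20}]$. Let $\psi\not\equiv0$ be smooth and $4\pi$-periodic, supported in $I_0$ modulo $4\pi$, with $|\psi'|\le\frac1{50}$. For $j\in\{0,2\}$ and $k\in\{1,3\}$, put

$$F_{jk}(t)=\cos t+\psi(t-j\pi)-\psi(t-k\pi).$$

On every window $I_l$ these functions satisfy $|F'_{jk}|<\frac1{10}$ and $(-1)^lF_{jk}>0.99$.

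Take $f=F'_{01}$. It has the sign of $-\sin t$, so it changes sign four times in its period $4\pi$. Moreover,

$$-F_{01}(t-\pi)=F_{21}(t),\qquad -F_{01}(t+\pi)=F_{03}(t). \tag{14}$$

An antiperiod would have to be an odd multiple of $\pi$. Since $F_{21}$ and $F_{03}$ both differ from $F_{01}$, the force is not antiperiodic.

Fix a ground, and let $V_{jk}$ be the mean velocity of a block driven by $F'_{jk}$. The head has mean velocity $V_{01}$. By (14), the tail has mean velocity $V_{21}=V_{03}$.

*Case $a\le\frac1{10}$.* Put $y=F_{01}-w_2$. It is periodic and $\dot y\le a$, so its oscillation is at most $4\pi a<1.98$. Hence either $y<0.99$ everywhere or $y>-0.99$ everywhere.

In the first case, both $F_{01}-y$ and $F_{21}-y$ are positive on the even windows, and they agree elsewhere. So $F_{21}-y$ is the periodic velocity for the force $F'_{21}$, and $V_{21}=V_{01}$. In the second case, the same argument on the odd windows gives $V_{03}=V_{01}$.

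*Case $a>\frac1{10}$.* Inside a window the force is weaker than the friction, so a block slows down and, once stopped, stays at rest. Let $\Delta$ be the increment of $F_{jk}$ across the window. A block entering with velocity $w$ leaves with velocity

$$\max(0,\,w+\Delta-a/40)\ \text{ if }w\ge0,\qquad \min(0,\,w+\Delta+b/40)\ \text{ if }w\le0.$$

The bumps do not change $\Delta$. Outside the windows, the periodic velocity therefore equals the $2\pi$-periodic velocity for the force $-\sin t$. Each bump changes the displacement by an amount that depends only on the parity of its window. So all four $V_{jk}$ are equal.

In both cases $D=0$. ∎

## IV. Example

The exceptional values in Theorem 1 do occur. Take $\rho=1$, $n$ even, and

$$F(t)=\sin t+\varepsilon\cos nt,\qquad a=\tfrac2\pi\sin\vartheta,\qquad 0<\vartheta\le1.$$

For $\varepsilon=0$, the head reverses exactly at $-\vartheta$ and $\pi-\vartheta$. Both reversals are transversal, uniformly in $\vartheta$, because $\tan1<\pi/2$ gives $\cos\vartheta>a$. The even harmonic does not change $F(t+\pi)-F(t)$, so the reversal times are the same for all sufficiently small $\varepsilon$.

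By (5), the mean velocity of the head is $-\varepsilon\cos n\vartheta$. Hence

$$D=-4\pi\varepsilon\cos\Big(n\arcsin\frac{\pi a}{2}\Big).$$

For $\varepsilon\ne0$ the force is not antiperiodic, and $D$ has $\lfloor n/\pi+\frac12\rfloor$ zeros in this range. So $C(n)$ grows at least linearly in $n$.

## V. Conclusion

Earlier work imposed antiperiodicity as a convenient way to close the orbit. For zero-mean forces with finitely many harmonics, it is necessary once a periodic gait is required at more than $C(n)$ friction levels of a fixed ratio below the sticking threshold. It is also necessary for two-switch forces bounded away from zero that must work on all sufficiently slippery grounds. For smooth forces with four switches it is not necessary, even if the gait must exist on every ground.

## VI. Discussion

The proof gives no explicit upper bound for $C(n)$, and we do not know whether its growth is linear. Real-analytic forces lie between Theorems 1 and 3 and remain open: the first proof needs Laurent polynomials, and the second needs bumps of compact support. We have also assumed equal masses, a force of zero mean, and equal static and kinetic friction. Each of these enters the slip relations, so removing any of them would require a further argument.
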